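# Near-Optimal Decision Trees in Near-Linear Time for Any Fixed Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ examples with $d$ real-valued features, a decision tree with at most $s$ cuts and the fewest errors can be computed in $n^{O(d)}$ time, and the problem is W[1]-hard for $d$. We show that this hardness disappears if we tolerate an arbitrarily small constant fraction of additional errors. We give a deterministic algorithm with running time $\varepsilon^{-O(d)}(\log n)^{O(d^2)}\cdot n$ that finds, for all $s$ at once, a tree with at most $s$ cuts and at most $\varepsilon n$ more errors than the best such tree. The size bound is met exactly, and there is no assumption on the data or on the depth of the optimal tree. Consequently, in fixed dimension, trees with $s$ cuts can be learned agnostically by trees with $s$ cuts, under every distribution, in time near-linear in $s$. The exponent of $1/\varepsilon$ is optimal up to a constant factor unless cliques of size $\kappa$ in $N$-vertex graphs can be found in $f(\kappa)N^{o(\kappa)}$ time. Finally, we answer a question of Harviainen, Sommer, and Sorge: local search by $k$ cut exchanges is W[1]-hard for $d+k$, even if no errors are allowed.

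## 1 Introduction

A decision tree should be accurate and small. The standard heuristics, such as CART [4] and C4.5 [22], grow a tree greedily and then prune it, with no guarantee on how close they come to the best tradeoff. Exact solvers have such a guarantee, but on continuous features they are mostly limited to very shallow trees [5, 18].

Harviainen, Sommer, and Sorge [12] asked how much a heuristic tree can be improved. They searched for the best tree that differs from a given one in $k$ cuts, and determined the complexity of this task for most combinations of natural parameters. Their main algorithm takes $(D+1)^{2d}\cdot n^{O(1)}$ time, where $n$ is the number of examples, $d$ the number of features, and $D$ the largest number of values of a feature. For continuous features $D$ is about $n$, and they prove W[1]-hardness for $d$ alone.

Learning a tree from scratch meets the same obstacle. Kobourov et al. [15] compute a smallest error-free tree in $O(n^{2d+1}d)$ time by dynamic programming over boxes, and they too prove W[1]-hardness for $d$. The known fixed-parameter algorithms for large domains take the size $s$ of the tree, or a bound on it, as part of the parameter [10, 11, 15, 21]. This leaves a basic question open: *is a small number of features enough to compute a provably near-optimal tree of a prescribed size efficiently?*

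We show that it is. Let $\mathrm{opt}(s)$ be the least number of errors of a tree with at most $s$ cuts. Our main result, Theorem 4.1, finds a tree with at most $s$ cuts and at most $\mathrm{opt}(s)+\varepsilon n$ errors in time

$$\varepsilon^{-O(d)}\cdot(\log n)^{O(d^2)}\cdot n .$$

This is near-linear for fixed $d$ and $\varepsilon$, and fixed-parameter tractable in $d+1/\varepsilon$. One run gives the whole tradeoff curve between size and error, and any bounded loss function may be used. In particular, up to $\varepsilon n$ errors, we match the best outcome of any number of local-search and pruning operations (Corollary 4.6). We also obtain an agnostic learner that outputs a tree with $s$ cuts in time near-linear in $s$ (Corollary 4.7).

To our knowledge, all earlier algorithms with this guarantee have an exponent that grows with $d$ or with $s$, and near-linear time was not known even for $d=2$; see Table 1. Binning each feature into $O(s/\varepsilon)$ quantiles only replaces $n^{O(d)}$ by $(s/\varepsilon)^{O(d)}$. Dyadic trees [3, 9] can be optimized in near-linear time, but simulating an arbitrary tree by a dyadic one costs a factor $(\log n)^{O(d)}$ in size. The histogram learner of Diakonikolas, Li, and Schmidt [8] likewise uses polylogarithmically more cells than the optimum. Approximate dynamic programs [19] and coresets [14] have been developed for two-dimensional arrays.

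| Method | Cuts | Errors | Time |
|---|---|---|---|
| Dynamic programming over boxes, as in [12, 15] | $s$ | $\mathrm{opt}(s)$ | $n^{O(d)}$ |
| The same after binning | $s$ | $\mathrm{opt}(s)+\varepsilon n$ | $s^{O(d)}+O(dn\log n)$ |
| Dyadic trees [3, 9] | $s(\log n)^{O(d)}$ | $\mathrm{opt}(s)+\varepsilon n$ | $(\log n)^{O(d)}\,n$ |
| **Theorem 4.1** | $s$ | $\mathrm{opt}(s)+\varepsilon n$ | $(\log n)^{O(d^2)}\,n$ |

*Table 1: Guarantees relative to the best tree with $s\ge2$ cuts, for constant $\varepsilon$.*

The form of our guarantee is necessary. Taking $\varepsilon=\Theta(n^{-1/d})$ gives $\mathrm{opt}(s)+n^{1-1/d}$ errors in $f(d)n^{O(1)}$ time. In contrast, achieving $C\cdot\mathrm{opt}(s)+n^{1-\gamma}$ errors with $s$ cuts is W[1]-hard for all constants $C$ and $\gamma>0$. The factor $\varepsilon^{-O(d)}$ cannot be improved to $\varepsilon^{-o(d)}$ without a corresponding improvement for Clique (Corollary 5.2). A superpolynomial dependence on $d$ is also to be expected, since learning trees without increasing their size is NP-hard already for a small constant error [16]. None of these lower bounds uses the exponential time hypothesis, whose refutation has been announced [20].

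Section 2 fixes notation. Section 3 decomposes an arbitrary tree into well-behaved pieces, and Section 4 gives the algorithm. Rounding the states of a dynamic program is a classical approach in geometric approximation [1]. The difficulty here is to get by with a near-linear number of states, and we overcome it with two ideas.

**(1)** Disjoint boxes have distinct smallest enclosing dyadic boxes. Hence most examples lie in cells that hold an inverse-polylogarithmic fraction of the examples of their enclosing dyadic box. Such cells can be rounded to a few local quantiles.

**(2)** A tree can have depth $\Omega(s)$, so we cannot afford a rounding loss at every level. We therefore halve long paths. The upper half of a path governs a box with a hole, which is a union of $2d$ slabs, and there are too many such unions to list. However, cuts whose slabs share few examples can be reordered at little cost. So we need only unions in which the slabs are connected by large overlaps, and these can be rounded to a family of near-linear size.

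Section 5 contains the hardness results, including the answer to the question from [12]. Section 6 lists open problems.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[0,m]=\{0,\dots,m\}$. Logarithms are binary, and vectors are compared entrywise.

**Decision trees.** The input is a collection $E$ of $n\ge4$ *examples* in $\mathbb R^d$. Different examples may have the same coordinates. A *decision tree* is a rooted binary tree whose leaves carry labels from a finite set $\Sigma$. Each inner node, or *cut*, has a feature $i\in[d]$ and a threshold $\theta$. It sends a point $x$ to the left if $x[i]\le\theta$ and to the right otherwise. We write $T(x)$ for the label of the leaf that $x$ reaches.

For each example $e$ and label $y$ we are given a number $\mathrm{cost}(e,y)\in[0,1]$. Put

$$\mathrm{err}(T)=\sum_{e\in E}\mathrm{cost}(e,T(e)),\qquad \mathrm{opt}(s)=\min\{\mathrm{err}(T): T\text{ has at most } s\text{ cuts}\}.$$

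In classification, the cost is $0$ for the class of $e$ and $1$ for all other labels. Our hardness results use two classes, red and blue. Arithmetic operations and comparisons take unit time.

**Local search.** The following notions are from [12]. A *threshold adjustment* changes the threshold of one cut, and a *cut exchange* may change its feature as well. Leaves may be relabeled for free.

> **Cut Exchange**
> *Input:* Labeled examples $E$, a decision tree $T$, and $k,t\in\mathbb N$.
> *Task:* Decide whether at most $k$ cut exchanges turn $T$ into a tree with at most $t$ errors.

A tree is *reasonable* [13] if every leaf receives an example and carries a majority label of the examples it receives.

**Parameterized complexity.** We use the standard terminology [6]. In Multicolored Independent Set we are given a graph with vertex set $[\kappa]\times[p]$, in which each *class* $\{i\}\times[p]$ is independent. The question is whether there is an independent set with one vertex from each class. This problem is W[1]-hard for $\kappa$, and finding a clique of size $\kappa$ reduces to it in polynomial time with the same $\kappa$ [6].

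## 3 From Decision Trees to Connected Pieces

This section is purely structural. Fix $\varepsilon\in(0,1/2]$ and put

$$h=\lceil\log n\rceil,\qquad H=(h+1)^d,\qquad L=2h+2,\qquad \delta=\frac1{\lceil 53d^3L/\varepsilon\rceil},\qquad \eta=\frac{\delta^2}{2dH}.$$

**Ranks and directions.** Only the order of the values in each feature matters. We therefore replace values by ranks, so that all examples lie in the integer grid $U=[0,2^h-1]^d$. Thresholds come from the set $\Theta$, which consists of $\pm\infty$ and the numbers in $\mathbb Z+\frac12$ of absolute value less than $2^h$. Thus no coordinate equals a threshold.

There are $2d$ *directions*. For $i\in[d]$ put $x_i=x[i]$ and $x_{i+d}=-x[i]$. The directions $i$ and $i+d$ are *opposite*, and $\bar\jmath$ denotes the opposite of $j$. Each side of a cut has the form $x_j<\theta$ with $j\in[2d]$ and $\theta\in\Theta$. Conversely, every such condition can be tested on $U$ by one cut.

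**Shells.** For $a\in\Theta^{2d}$, let $B(a)=\{x\in U: x_j>a_j\text{ for all }j\}$. A *shell* is a pair $a\le b$ of such vectors. Its *slabs* and its *region* are

$$S_j(a,b)=\{x\in B(a): x_j<b_j\},\qquad R(a,b)=\bigcup_{j}S_j(a,b)=B(a)\setminus B(b).$$

If $a\le c\le b$, then $R(a,b)$ is the disjoint union of $R(a,c)$ and $R(c,b)$.

Each slab is a box. Indeed, $S_j(a,b)=B(\sigma_j(a,b))$, where $\sigma_j(a,b)$ arises from $a$ by replacing $a_{\bar\jmath}$ with $\max\{a_{\bar\jmath},-b_j\}$. A shell is *$j$-thin* if $a_i=b_i$ for all $i\ne j$. Its region is then $S_j(a,b)$. We also write $\pm\infty$ for the constant vectors. All slabs of the shell $(a,\infty)$ equal $B(a)$.

**Lists and views.** We represent a path of a tree by a decision list [23] whose outputs are trees. A *rule* is a triple $(j,\theta,T)$ of a direction, a threshold, and a decision tree. A *list* $\Lambda$ is a possibly empty sequence of rules, and $|\Lambda|$ is the total number of leaves of its trees.

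For nonempty $\Lambda$, the decision tree $\mathrm{tree}(\Lambda)$ tests the conditions $x_j<\theta$ of all rules but the last, in order. It applies the tree of the first rule whose condition holds, and the tree of the last rule if there is none. It has $|\Lambda|$ leaves.

A *view* is a tuple $A=(A_1,\dots,A_{2d})$ of subsets of $E$. A rule $(j,\theta,T)$ *fires* on $e$ under $A$ if $e\in A_j$ and $e_j<\theta$. We charge each $e\in\bigcup_jA_j$ the amount $\mathrm{cost}(e,T(e))$, where $T$ belongs to the first rule that fires on $e$. If no rule fires, we charge $1$. The total charge is $\mathrm{err}(\Lambda,A)$.

The charge of $e$ depends on $A$ only through the set $\{j:e\in A_j\}$. Hence

$$|\mathrm{err}(\Lambda,A)-\mathrm{err}(\Lambda,A')|\le \mathrm{dist}(A,A'):=\Big|\bigcup_j (A_j\mathbin{\triangle}A'_j)\Big|. \tag{1}$$

For $X\subseteq E$ and a shell $(a,b)$, we write $X[a,b]$ for the view $(X\cap S_j(a,b))_{j\in[2d]}$.

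We use two operations on lists. The list $\mathrm{clip}_c(\Lambda)$ arises by replacing each rule $(j,\theta,T)$ with $(j,\min\{\theta,c_j\},T)$. The list $\mathrm{nest}_j(\Lambda)$ consists of the single rule $(j,\infty,\mathrm{tree}(\Lambda))$, and it is empty if $\Lambda$ is. Neither operation changes the number of leaves. We denote concatenation by $\circ$.

**Lemma 3.1.** *Let $X\subseteq E$ and let $(a,b)$ be a shell.*

1. *If $a\le c\le b$, then $\mathrm{err}(\mathrm{clip}_c(\Lambda_1)\circ\Lambda_2,X[a,b])\le\mathrm{err}(\Lambda_1,X[a,c])+\mathrm{err}(\Lambda_2,X[c,b])$.*
2. *If $(a,b)$ is $j$-thin, then $\mathrm{err}(\mathrm{nest}_j(\Lambda),X[a,b])\le\mathrm{err}(\Lambda,X[\sigma_j(a,b),\infty])$.*

*Proof.* 1. Let $e\in X\cap R(a,c)$. A rule $(j,\theta,T)$ of $\Lambda_1$ fires on $e$ under $X[a,c]$ exactly if $e_j<\min\{\theta,c_j\}$. This is also exactly when its clipped version fires under $X[a,b]$. So $e$ has the same charge on both sides, or it is charged $1$ on the right.

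Now let $e\in X\cap R(c,b)$. Since $e\in B(c)$, no clipped rule fires on $e$. Moreover, $e\in S_j(a,b)$ if and only if $e\in S_j(c,b)$. So its charges agree.

2. The two shells have the same region. On the left, an example of this region is classified by $\mathrm{tree}(\Lambda)$. On the right, it is classified in the same way or charged $1$. If $\Lambda$ is empty, both sides charge $1$. ∎

**Pieces.** A *piece* $P=(a,b,\Lambda)$ is a shell together with a list. Its *mass* is $m(P)=|E\cap R(a,b)|$ and its *error* is $\mathrm{err}(P)=\mathrm{err}(\Lambda,E[a,b])$. A *division* of $P$ is a sequence of pieces

$$(c^0,c^1,\Lambda_1),\ (c^1,c^2,\Lambda_2),\ \dots,\ (c^{r-1},c^r,\Lambda_r),\qquad a=c^0\le\dots\le c^r=b,$$

in which the lists $\Lambda_i$ partition the rules of $\Lambda$. The regions of these pieces partition the region of $P$. Dividing one of them further gives another division of $P$.

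We first turn a tree into a piece by following a heavy path [24].

**Lemma 3.2 (Unfolding).** *For every tree $T$ and every $a\in\Theta^{2d}$, there is a piece $(a,\infty,\Lambda)$ with as many leaves as $T$ and with error $\sum_{e\in E\cap B(a)}\mathrm{cost}(e,T(e))$. Each of its rules whose tree is not a leaf fires first on at most half of the examples in $B(a)$.*

*Proof.* Send the examples in $B(a)$ through $T$. Walk from the root to a leaf, always entering a child that receives at least as many examples as its sibling. For each cut on the walk, write down the rule $(j,\theta,T')$, where $T'$ is the subtree not entered and $x_j<\theta$ is the condition for going to $T'$. End with the rule $(1,\infty,T'')$, where $T''$ is the final leaf. This list classifies as $T$ does, and each $T'$ receives at most half of the examples. ∎

We call this piece the *unfolding of $T$ in $B(a)$*.

**Lemma 3.3 (Halving).** *Every piece $P$ of mass $m>0$ has a division into three pieces with total error $\mathrm{err}(P)$, of which the first and last have mass at most $m/2$. The middle piece satisfies one of the following.*

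- *Its list is empty.*
- *It has a single rule $(j,\theta,T)$ and a $j$-thin shell, and its examples are those on which this rule fires first in $P$.*

*Proof.* Let $P=(a,b,\Lambda)$ have the rules $(j_r,\theta_r,T_r)$ for $r\in[q]$. Put $c^0=a$ and $c^{q+1}=b$. For $r\in[q]$, obtain $c^r$ from $c^{r-1}$ by replacing the entry $j=j_r$ with $\max\{c^{r-1}_j,\min\{\theta_r,b_j\}\}$.

Rule $r$ fires on an example $e$ of the region exactly if $e_{j_r}<\min\{\theta_r,b_{j_r}\}$. By induction on $r$, it therefore fires first on exactly the examples in $R(c^{r-1},c^r)$. The examples on which no rule fires are those in $R(c^q,b)$.

Choose the least $r\in[q+1]$ with $|E\cap R(a,c^r)|>m/2$. Give the rules before $r$ to the shell $(a,c^{r-1})$, rule $r$ (if it exists) to $(c^{r-1},c^r)$, and the later rules to $(c^r,b)$. The mass bounds follow from the choice of $r$. It remains to check that each example keeps its charge.

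For $i<r$ we have $\min\{\theta_i,b_{j_i}\}\le c^{r-1}_{j_i}\le b_{j_i}$. Hence $\min\{\theta_i,c^{r-1}_{j_i}\}=\min\{\theta_i,b_{j_i}\}$, and rule $i$ fires on the same examples in the first piece as in $P$. In the middle piece, rule $r$ fires on every example if $r\le q$, and all charges remain $1$ otherwise. An example of the last piece lies in the same slabs as in $P$, and none of the first $r$ rules fires on it in $P$. ∎

Call a direction $j$ *active* in a piece if slab $j$ contains an example. The *overlap graph* of a piece of mass $m$ has the active directions as its vertices. Two of them are adjacent if their slabs share at least $\delta m$ examples. The piece is *connected* if $m>0$ and this graph is connected. An unfolding of positive mass is connected, since all its slabs coincide.

**Lemma 3.4 (Separation).** *Every piece $P$ of mass $m$ has a division into at most $2d$ pieces, each connected or of mass zero, with total error at most $\mathrm{err}(P)+2d^3\delta m$.*

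*Proof.* Suppose that $P=(a,b,\Lambda)$ has positive mass and is not connected. Let $J$ be a component of its overlap graph. Put $c_j=b_j$ for $j\in J$ and $c_j=a_j$ otherwise. Let $\Lambda_1$ consist of the rules with a direction in $J$, and $\Lambda_2$ of the others, each in their original order. Divide $P$ into $(a,c,\Lambda_1)$ and $(c,b,\Lambda_2)$.

The first piece keeps the slabs of $P$ with directions in $J$, and its other slabs are empty. The slabs of the second piece are those of $P$ with the region of the first removed. Thus an example keeps its charge unless it lies both in a slab with direction in $J$ and in a slab with direction outside $J$. There are at most $|J|(2d-|J|)\delta m\le d^2\delta m$ such examples.

Now recurse on both pieces. If $P$ has $q$ active directions, the first piece has $|J|$ and the second has at most $q-|J|$, where $1\le|J|<q$. By induction, we end with at most $q\le2d$ pieces. So there are fewer than $2d$ steps, and each adds at most $d^2\delta m$ to the error. ∎

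**Dyadic hulls.** A *dyadic interval* is a set $\{u2^r,\dots,(u+1)2^r-1\}\subseteq[0,2^h-1]$ with integers $u,r\ge0$. A *dyadic box* is a product of $d$ dyadic intervals, as in a range tree [2]. Each point of $U$ lies in exactly $H$ dyadic boxes. The *hull* of a nonempty box is the smallest dyadic box that contains it.

**Lemma 3.5.** *If $Q_1,\dots,Q_r$ are the hulls of pairwise disjoint nonempty boxes in $U$, then $\sum_i|E\cap Q_i|\le Hn$.*

*Proof.* Let $I$ be the smallest dyadic interval that contains a nonempty interval $I'$. If $I$ is a single point, then $I'=I$. Otherwise $I'$ meets both halves of $I$, so it contains the last point of the left half. In either case $I'$ contains a point that depends only on $I$.

Applying this in every feature shows that two boxes with the same hull intersect. Hence the $Q_i$ are distinct, and each example lies in at most $H$ of them. ∎

**The hierarchy of a tree.** Let $T^*$ be any decision tree. We build a rooted hierarchy of pieces, some of which are *kept*. The root is the unfolding of $T^*$ in $B(-\infty)=U$, and it is kept.

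Given a kept piece $P$, apply Lemma 3.3. Then apply Lemma 3.4 to the first and last of the three pieces. This gives a division of $P$ into at most $4d+1$ *parts*, with

$$\sum_{\text{parts }P'}\mathrm{err}(P')\le\mathrm{err}(P)+2d^3\delta\,m(P). \tag{2}$$

All parts except the middle piece from Lemma 3.3 become *children* of $P$. The middle piece is *terminal* if its list is empty or if the tree of its rule is a leaf. Otherwise it has a shell $(c,c')$ and a rule $(j,\theta,T)$, and the unfolding of $T$ in $B(\sigma_j(c,c'))$ becomes a further child. This child has the same region, error, and number of leaves as the middle piece.

Each child $P'$ of $P$ is of one of three kinds.

- It is *light* if $m(P')<\delta\,m(P)$.
- It is *sparse* if it is not light and, for some active direction, the hull of its slab contains more than $(H/\delta)\,m(P')$ examples.
- Otherwise it is kept.

Only kept pieces receive children. Every kept piece $P$, including the root, is connected, and the hull of each of its active slabs contains at most $(H/\delta)\,m(P)$ examples.

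**Lemma 3.6.** *The kept pieces form at most $L$ generations and have total mass at most $Ln$. The sparse pieces have total mass at most $\delta n$.*

*Proof.* A child with more than half the mass of its parent is an unfolding. By Lemmas 3.2 and 3.3, every child of an unfolding has at most half its mass. So the mass at least halves in any two generations. Kept pieces have mass at least $1$, which gives at most $2h+2=L$ generations. Within one generation the regions are disjoint, so the masses sum to at most $n$.

Sparse pieces have no children, so their regions are pairwise disjoint. Choose in each a slab that witnesses sparseness. By Lemma 3.5, their masses sum to at most $(\delta/H)\cdot Hn$. ∎

## 4 An Approximation Scheme for Decision Trees

We now prove the main result.

**Theorem 4.1.** *There is a deterministic algorithm that, given $E$, the costs, and $\varepsilon\in(0,1/2]$, runs in time*

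$$\varepsilon^{-O(d)}\cdot(\log n)^{O(d^2)}\cdot|\Sigma|\cdot n$$

*and outputs a set of decision trees. For every $s\ge0$, this set contains a tree with at most $s$ cuts and error at most $\mathrm{opt}(s)+\varepsilon n$.*

We have $(\log n)^c\le(c/\gamma)^c\,n^\gamma$ for all $c,\gamma>0$. So for each fixed $\gamma>0$, the running time is at most $(2d)^{O(d^2)}\varepsilon^{-O(d)}|\Sigma|\,n^{1+\gamma}$.

Note that $1/\eta$ is an integer, that it exceeds $d$, $H$, and $L$, and that $\eta^{-O(d)}=\varepsilon^{-O(d)}(\log n)^{O(d^2)}$. It therefore suffices to achieve time $\eta^{-O(d)}|\Sigma|n$.

**Clusters.** Call two nonempty sets $X,X'\subseteq E$ *linked* if

$$|X\cap X'|\ge\eta\max\{|X|,|X'|\}.$$

Consider the graph whose vertices are the dyadic boxes that contain an example, and in which $Q$ and $Q'$ are adjacent if $E\cap Q$ and $E\cap Q'$ are linked. For every set $\mathcal Q$ of at most $2d$ vertices that induces a connected subgraph, we form the *cluster* $E\cap\bigcup_{Q\in\mathcal Q}Q$. We count clusters with multiplicity. The set $E$ is a cluster, obtained from $\mathcal Q=\{U\}$.

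**Lemma 4.2.** *Each example lies in $\eta^{-O(d)}$ clusters, and each cluster is linked to $\eta^{-O(d)}$ clusters. All clusters and all linked pairs can be listed in $\eta^{-O(d)}n$ time.*

*Proof.* Consider any family of nonempty subsets of $E$ in which each example lies in at most $K$ members. For a member $X$ we have $\sum_{X'}|X\cap X'|\le K|X|$, so $X$ is linked to at most $K/\eta$ members. To find the links, list for each example the at most $K^2$ pairs of members that contain it, then sort and count.

For the dyadic boxes we have $K=H$, so the graph has maximum degree at most $H/\eta$. A connected set of at most $2d$ vertices is the vertex set of a walk with fewer than $4d$ steps, starting at any chosen member. Thus each vertex belongs to at most $(H/\eta+1)^{4d}$ such sets, and we can list them by enumerating walks.

Each example therefore lies in at most $H(H/\eta+1)^{4d}=\eta^{-O(d)}$ clusters. Apply the first paragraph again, now to the clusters. ∎

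**Rounding.** Every cluster receives its own small set of thresholds.

**Lemma 4.3.** *For every nonempty $X\subseteq E$ there are nondecreasing maps $\rho_j:\Theta\to\Theta$, $j\in[2d]$, which fix $\pm\infty$ and have at most $1/\eta+3$ values each. Their images can be computed in $O(d|X|\log n)$ time. Writing $\rho a=(\rho_j(a_j))_j$, every shell $(a,b)$ satisfies*

$$\mathrm{dist}(X[a,b],X[\rho a,\rho b])\le4d\eta|X|\qquad\text{and}\qquad\sigma_j(\rho a,\rho b)=\rho\,\sigma_j(a,b).$$

*Proof.* For $j\in[d]$, group the finite thresholds $\theta$ by the value

$$\left\lfloor\frac{|\{e\in X:e_j<\theta\}|}{\eta|X|}\right\rfloor .$$

There are at most $1/\eta+1$ groups, and each is an interval. Let $\rho_j$ map each group to its smallest member. These members are found by sorting $X$. For the opposite direction, put $\rho_{\bar\jmath}(\theta)=-\rho_j(-\theta)$.

For every direction $j$ and threshold $\theta$, at most $\eta|X|$ examples of $X$ have $e_j$ between $\theta$ and $\rho_j(\theta)$. A shell has $4d$ thresholds, which gives the distance bound. The second claim follows from

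$$\rho_{\bar\jmath}(\max\{a_{\bar\jmath},-b_j\})=\max\{\rho_{\bar\jmath}(a_{\bar\jmath}),-\rho_j(b_j)\}. \qquad ∎$$

The *grid* of $X$ is the set of all vectors $\rho a$. It has $\eta^{-O(d)}$ members.

**The dynamic program.** A *state* is a triple $(X,a,b)$, where $X$ is a cluster and $a\le b$ belong to its grid. A *record* of this state is a pair $(\Lambda,v)$ of a list and a *bound* $v$ such that

$$\mathrm{err}(\Lambda,X[a,b])\le v. \tag{3}$$

To *insert* $(\Lambda,v)$, we round $v$ up to a multiple of $\eta|X|$, and replace it by $|X|$ if it is larger than that. This preserves (3). For each bound, we store only one record with the fewest leaves seen so far. Records with more than $n$ leaves are ignored. A state thus stores at most $1/\eta+1$ records.

Initially, we insert at each state the empty list and all lists $(j,\infty,T)$ in which $T$ is a single leaf, each with its exact error. Then we perform $(4d+2)L$ rounds. In each round, we make all of the following insertions at every state $(X,a,b)$, using the records stored after the previous round.

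- **Concatenate.** Let $c$ belong to the grid of $X$, with $a\le c\le b$. For records $(\Lambda_1,v_1)$ of $(X,a,c)$ and $(\Lambda_2,v_2)$ of $(X,c,b)$, insert $(\mathrm{clip}_c(\Lambda_1)\circ\Lambda_2,\ v_1+v_2)$.
- **Nest.** Let $(a,b)$ be $j$-thin. For a record $(\Lambda,v)$ of $(X,\sigma_j(a,b),\infty)$, insert $(\mathrm{nest}_j(\Lambda),v)$.
- **Transfer.** Let $X'$ be a cluster linked to $X$, possibly $X$ itself. For a record $(\Lambda,v)$ of any state $(X',a',b')$, insert $(\Lambda,\ v+\mathrm{dist}(X[a,b],X'[a',b']))$.

All inserted pairs satisfy (3), by Lemma 3.1 and (1).

Finally, for each record $(\Lambda,v)$ of the state $(E,-\infty,\infty)$, we output $\mathrm{tree}(\Lambda)$, or an arbitrary leaf if $\Lambda$ is empty. By (3), this tree has error at most $v$.

**Analysis.** Fix a tree $T^*$ with at most $n$ leaves, and consider its hierarchy. The algorithm does not know this hierarchy, but we show that it can imitate it. For a kept piece $P$, let $X_P$ be the set of examples in the hulls of its active slabs. This set contains all examples in the region of $P$.

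**Lemma 4.4.** *For every kept piece $P$, the set $X_P$ is a cluster and $\eta|X_P|\le\delta\,m(P)$. If $P'$ is a kept child of $P$, then $X_P$ and $X_{P'}$ are linked.*

*Proof.* Put $m=m(P)$. Each of the at most $2d$ hulls contains at most $Hm/\delta$ examples. So $\eta|X_P|\le\eta\cdot2dHm/\delta=\delta m$.

If two directions are adjacent in the overlap graph, their hulls share at least $\delta m\ge\eta Hm/\delta$ examples. These hulls are therefore equal or adjacent. As $P$ is connected, $X_P$ is a cluster.

Both $X_P$ and $X_{P'}$ contain the examples in the region of $P'$. There are at least $\delta m$ of these, because $P'$ is not light. Both $\eta|X_P|$ and $\eta|X_{P'}|$ are at most $\delta m$, so the two sets are linked. ∎

Define an error allowance $\xi$ from the bottom of the hierarchy upwards. Put $\xi(P)=0$ for a light piece and $\xi(P)=m(P)$ for a sparse piece. For a kept piece, put

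$$\xi(P)=52d^3\delta\,m(P)+\sum_{\text{children }P'}\xi(P').$$

**Lemma 4.5.** *Let $P=(a,b,\Lambda)$ be a kept piece in generation $g$, where the root has generation $0$. Let $\rho$ be the rounding of $X=X_P$. After $(4d+2)(L-g)$ rounds, the state $(X,\rho a,\rho b)$ stores a record with at most $|\Lambda|$ leaves and with bound at most $\mathrm{err}(P)+\xi(P)$.*

*Proof.* We use induction from the last generation upwards. A stored record is replaced only by one with the same bound and no more leaves, so it suffices to show that a suitable record is inserted in time.

Put $\zeta=\delta\,m(P)$. By Lemma 4.4, an insertion at a state of $X$ raises the bound by at most $\zeta$. If the region of a shell $(a',b')$ lies within that of $P$, then $X[a',b']=E[a',b']$. Lemma 4.3 then gives

$$\mathrm{dist}(E[a',b'],X[\rho a',\rho b'])\le4d\zeta. \tag{4}$$

*Step 1: the children.* Let $P'=(a',b',\Lambda')$ be a child of $P$. We claim that $(X,\rho a',\rho b')$ receives a record with at most $|\Lambda'|$ leaves and bound at most

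$$\mathrm{err}(P')+\xi(P')+(8d+1)\zeta .$$

If $P'$ is light or sparse, take the empty list. By (1) and (4), it is inserted initially with bound at most $m(P')+(4d+1)\zeta$. This suffices, because $m(P')<\zeta$ or $m(P')=\xi(P')$.

If $P'$ is kept, let $X'=X_{P'}$, with rounding $\rho'$. By induction, $(X',\rho'a',\rho'b')$ stores a record with at most $|\Lambda'|$ leaves and bound at most $\mathrm{err}(P')+\xi(P')$. By Lemma 4.4, it is transferred to $(X,\rho a',\rho b')$ in the next round. Applying (4) to both $P$ and $P'$ shows that the views of these two states are each within distance $4d\zeta$ of $E[a',b']$. So the transfer and the insertion add at most $(8d+1)\zeta$.

*Step 2: the middle part.* Let $M$ be the middle part, with shell $(c,c')$.

If $M$ is terminal, one of the initial lists has as many leaves as $M$ and has error $\mathrm{err}(M)$ under $E[c,c']$. By (1) and (4), it is inserted at $(X,\rho c,\rho c')$ with bound at most $\mathrm{err}(M)+(4d+1)\zeta$.

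Otherwise $(c,c')$ is $j$-thin for the direction $j$ of its rule, and so is $(\rho c,\rho c')$. Step 1 supplies a record for the unfolding at the state

$$(X,\rho\,\sigma_j(c,c'),\infty)=(X,\sigma_j(\rho c,\rho c'),\infty).$$

One Nest operation moves it to $(X,\rho c,\rho c')$ and adds at most $\zeta$ to its bound.

*Step 3: joining the parts.* We now have a record at the rounded shell of every part. The parts form a division of $P$ and $\rho$ is monotone, so these shells run consecutively from $\rho a$ to $\rho b$. At most $4d$ Concatenate operations join the records, and each adds at most $\zeta$ for the insertion.

The result has at most $|\Lambda|$ leaves. By (2), its bound is at most

$$\mathrm{err}(P)+2d^3\zeta+\sum_{\text{children }P'}\xi(P')+(4d+1)(8d+1)\zeta+(4d+1)\zeta .$$

Since $(4d+1)(8d+2)\le50d^3$, this is at most $\mathrm{err}(P)+\xi(P)$. The three steps take at most $4d+2$ rounds beyond those needed for the kept children. ∎

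*Proof of Theorem 4.1.* **Correctness.** Fix $s$, and let $T^*$ attain $\mathrm{opt}(s)$. A cut that sends all its examples to one side can be removed, so we may assume that $T^*$ has at most $n$ leaves.

The root $P$ of its hierarchy has shell $(-\infty,\infty)$, cluster $E$, error $\mathrm{opt}(s)$, and at most $s+1$ leaves. By Lemma 3.6,

$$\xi(P)\le52d^3\delta Ln+\delta n\le\varepsilon n .$$

By Lemma 4.5, the state $(E,-\infty,\infty)$ ends with a record that has at most $s+1$ leaves and bound at most $\mathrm{opt}(s)+\varepsilon n$. The corresponding output tree has at most $s$ cuts.

**Running time.** A cluster $X$ has $\eta^{-O(d)}$ states and records. It is linked to $\eta^{-O(d)}$ clusters, each of size at most $|X|/\eta$. We compute the initial errors and all distances by scanning these clusters. Hence the initialization and all rounds take $\eta^{-O(d)}|\Sigma||X|$ time at $X$. By Lemma 4.2, the sizes of all clusters sum to $\eta^{-O(d)}n$.

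Lists are not stored explicitly. A record holds its bound, its number of leaves, the operation that produced it, and pointers to the records used. Replaced records remain in memory for this purpose.

To output a tree, expand the pointers and skip records without leaves. The expansion has depth at most $(4d+2)L$ and ends in at most $n$ one-leaf records, so it has $O(dLn)$ nodes. All clipping is done in one pass, by handing down the entrywise minimum of the clipping vectors and resetting it at each Nest operation. There are at most $1/\eta+1$ output trees. The total time is $\eta^{-O(d)}|\Sigma|n$. ∎

**Local search and pruning.** Threshold adjustments, cut exchanges, and pruning never increase the number of cuts. Theorem 4.1 therefore gives an approximate *permissive* local search in the sense of Marx and Schlotter [17]: the output competes with a whole neighborhood but need not belong to it. The theorem also covers the penalized objective of CART, by taking $s$ to be the number of cuts of a minimizer.

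**Corollary 4.6.** *Within the time bound of Theorem 4.1, one can compute each of the following.*

1. *Given a tree $T$, a tree with no more cuts whose error is at most $\mathrm{err}(T')+\varepsilon n$ for every $T'$ obtainable from $T$ by any number of threshold adjustments, cut exchanges, and pruning operations.*
2. *Given $\alpha\ge0$, a tree that minimizes the error plus $\alpha$ times the number of cuts, over all decision trees, up to an additive $\varepsilon n$.*

**Agnostic learning.** The guarantee carries over to unseen data.

**Corollary 4.7.** *Let $s\ge2$ and $\varepsilon\in(0,1/2]$, and let $\mu$ be any distribution on $\mathbb R^d\times\{\mathrm{red},\mathrm{blue}\}$. From $O(s\log(sd/\varepsilon)/\varepsilon^2)$ independent samples, one can compute in time*

$$\varepsilon^{-O(d)}\cdot(\log(sd/\varepsilon))^{O(d^2)}\cdot s$$

*a tree with at most $s$ cuts. With probability at least $0.99$, its misclassification probability under $\mu$ is within $\varepsilon$ of the best among all trees with at most $s$ cuts.*

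*Proof.* There are $2^{O(s)}$ leaf-labeled tree shapes with at most $s$ cuts. Each cut can split $n$ given points in at most $d(n+1)$ ways. So these trees induce at most $\Pi=(dn)^{O(s)}$ labelings of any $n$ points.

The Vapnik–Chervonenkis inequality [7, Chapter 12] says that all their empirical error rates are within $\beta$ of the true ones, except with probability at most $8\Pi\exp(-n\beta^2/32)$. For $\beta=\varepsilon/3$, a sample of the stated size makes this at most $0.01$. Apply Theorem 4.1 to the sample with accuracy $\varepsilon/3$. ∎

## 5 Complementing Hardness Results

We first show that the guarantee of Theorem 4.1 has the right form. We then turn to exact local search.

**The dependence on $\varepsilon$.** The W[1]-hardness for $d$ is due to Kobourov et al. [15]. To determine the exponent of $1/\varepsilon$, we need a reduction with only $O(\kappa)$ features. We obtain one from the vertex-selection gadget of Harviainen et al. [12, 13], by showing that it also works when the shape of the tree is free.

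**Proposition 5.1.** *An instance of Multicolored Independent Set with $\kappa$ classes can be transformed in polynomial time into examples with $2\kappa+1$ features and a number $s$, such that $\mathrm{opt}(s)=0$ exactly for yes-instances.*

*Proof.* **Construction.** The features are $z$ and $u_i,v_i$ for $i\in[\kappa]$. Unspecified values are $0$. An example has *position* $q\in[2p-1]$ in class $i$ if $u_i=q$ and $v_i=2p-q$. We create the following examples.

- For each $i$ and $q$, a *chain example* $c(i,q)$ with position $q$ in class $i$ and with $z=1$. It is red for odd $q$ and blue for even $q$.
- For each edge $\{(i,a),(j,b)\}$, a red *edge example* with position $2a-1$ in class $i$ and position $2b-1$ in class $j$.
- A red example $r$ with $z=1$, and a blue example $o$ at the origin.

Put $s=\kappa(2p-2)+1$.

**Correctness.** $(\Rightarrow)$ Let $\{(i,a_i):i\in[\kappa]\}$ be independent. We build a path of cuts. In each class $i$, use $u_i$ to split off the positions above $2a_i-1$ one at a time, starting with the largest. Then use $v_i$ to split off the positions below $2a_i-1$, starting with the smallest. This takes $2p-2$ cuts per class, and each leaf created has only one color.

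By independence, no edge example remains. One cut in $z$ now separates $o$ from the other remaining examples, which are all red.

$(\Leftarrow)$ Consider an error-free tree with at most $s$ cuts. For $q\in[2p-2]$, a cut has *type* $(i,q)$ if its feature and threshold put $c(i,q)$ and $c(i,q+1)$ on different sides. Such a cut uses $u_i$ or $v_i$ and has threshold at least $1$. No cut has two types.

The tree needs a cut of every type, and a cut in $z$ to separate $r$ from $o$. By the choice of $s$, it has exactly one of each and no other cuts. In particular, both $c(i,q)$ and $c(i,q+1)$ reach the cut of type $(i,q)$.

The example $r$ goes left at every typed cut on its path. We claim that each node on this path is reached by a chain example of every class. At a cut of type $(i,q)$, one of $c(i,q)$ and $c(i,q+1)$ goes left, as do all arriving chain examples of other classes. At the cut in $z$, all arriving chain examples follow $r$. This proves the claim.

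The leaf of $r$ thus contains a chain example of each class $i$. It is red, so it is $c(i,2a_i-1)$ for some $a_i$. Suppose that two of the vertices $(i,a_i)$ are adjacent. Their edge example and $o$ both follow $r$ up to the cut in $z$, where both enter the other child. No chain example reaches this child, so its subtree contains no typed cut and is a leaf. This leaf receives both colors, a contradiction. ∎

**Corollary 5.2.** *Consider algorithms that, given $s$, output a tree with at most $s$ cuts, and let $f$ be any computable function.*

1. *Unless $\mathrm{FPT}=\mathrm{W}[1]$, error $\mathrm{opt}(s)+\varepsilon n$ cannot be guaranteed in $f(d)(n/\varepsilon)^{O(1)}$ time.*
2. *If it can be guaranteed in $f(d)\varepsilon^{-o(d)}n^{O(1)}$ time, then cliques of size $\kappa$ in $N$-vertex graphs can be found in $f'(\kappa)N^{o(\kappa)}$ time for some computable $f'$.*
3. *Unless $\mathrm{FPT}=\mathrm{W}[1]$, for no constants $C$ and $\gamma>0$ can error $C\cdot\mathrm{opt}(s)+n^{1-\gamma}$ be guaranteed in $f(d)n^{O(1)}$ time.*

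*Proof.* For 1 and 2, use Proposition 5.1 and $\varepsilon=1/(2n)$. The output is error-free exactly for yes-instances.

For 3, let the instance from Proposition 5.1 have $n_0$ examples, and replace each by $K=n_0^{\lceil1/\gamma\rceil}$ copies. Then $n^{1-\gamma}<K$, while every number of errors is a multiple of $K$. Again the output is error-free exactly for yes-instances. ∎

**The parameter $d+k+t$.** Harviainen, Sommer, and Sorge [12] proved that Cut Exchange is fixed-parameter tractable for $d+s+t$, where $s$ is the number of cuts of the input tree. They asked whether $s$ can be replaced by $k$. It cannot, unless $\mathrm{FPT}=\mathrm{W}[1]$.

**Theorem 5.3.** *Cut Exchange is W[1]-hard for $d+k$, even if $t=0$ and the input tree is reasonable.*

*Proof.* We reduce from Multicolored Independent Set. The places on a long path at which cuts are exchanged will select the vertices.

**Construction.** Put $k=2\kappa$, $t=0$, and $M=2\kappa p+1$. The $2\kappa+2$ features are $w$, $z$, and $u_i,v_i$ for $i\in[\kappa]$. The default values are $w=M+1$, $z=0$, and $u_i=v_i=p+1$. Examples have default values wherever we specify no others.

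- There is a blue example $o$ with only default values.
- For each feature $y$ among the $u_i$ and $v_i$, there is a red example $r_y$ with $y=0$.
- For each edge $\{(i,a),(j,b)\}$, there is a red edge example with $u_i=a$, $v_i=p+1-a$, $u_j=b$, and $v_j=p+1-b$.
- A *test* is a pair of a red and a blue example that differ only in $z$. For $i\in[\kappa]$ and $c\in[0,p]$, there is a test $\mathsf U(i,c)$ with $u_i=c$ and a test $\mathsf V(i,c)$ with $v_i=c$. For each $i$, there is a test $\mathsf W(i)$ with $u_i=v_i=0$. Number all tests $1,\dots,Z$. The examples of test $\tau$ have the $z$-values $2\tau-1$ and $2\tau$.
- For each $x\in[M]$ and $x'\in[0,2Z]$, there is a red *filler* with $w=x$ and $z=x'$.

A *checker* is a path of cuts in $z$ with increasing thresholds, in which every left child is a leaf. It has the thresholds $0,2,\dots,2Z-2$, and in addition the threshold $2\tau-1$ for each test $\tau$ that it *passes*. A test that enters a checker causes an unavoidable error exactly if the checker does not pass it.

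The input tree has a *spine* of $M$ cuts. The $x$th of them is $w\le x$. Its left subtree is a checker, and for $x<M$ its right child is the next spine cut. Name the first $M-1$ spine cuts $(i,a,u)$ and $(i,a,v)$ for $i\in[\kappa]$ and $a\in[p]$, in lexicographic order with $u$ before $v$. The checkers pass exactly the following tests.

- The checker of $(i,a,u)$ passes $\mathsf W(i)$ and all $\mathsf U(i,c)$ with $c<a$.
- The checker of $(i,a,v)$ passes all $\mathsf V(i,c)$ with $c<p+1-a$.
- The checker of the last spine cut passes no test.

The right subtree of the last spine cut is the *final checker*, which passes all tests. Each of its leaves receives $o$ or a test example, and every other leaf receives a filler. We label all leaves by majority, so the tree is reasonable.

**Correctness.** $(\Rightarrow)$ Let $\{(i,a_i):i\in[\kappa]\}$ be independent. Exchange $(i,a_i,u)$ for $u_i\le a_i-1$, and exchange $(i,a_i,v)$ for $v_i\le p-a_i$.

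Fillers go right at the new cuts. As the last spine cut is unchanged, they all enter checkers of unchanged spine cuts, and no other example does.

Every test enters a checker that passes it. For $\mathsf W(i)$, this holds because $(i,a_i,u)$ precedes $(i,a_i,v)$. For the other tests, it follows from the new thresholds.

Each $r_y$ leaves the spine at a new cut. So does each edge example, because it has an endpoint $(i,a)$ with $a\ne a_i$. Thus $o$ is the only example with $z=0$ in the final checker. No leaf receives both colors, and relabeling gives zero errors.

$(\Leftarrow)$ Consider an error-free solution. For each of the $2\kappa$ features $y$ among the $u_i$ and $v_i$, it has a cut in $y$ that separates $o$ from $r_y$. The input has no cut in these features. So the solution has exactly one new cut in each of them, and all other cuts are unchanged. Each new cut lies on the path of $o$ and has a threshold $\theta$ with $0\le\theta<p+1$. In particular, $o$ goes right at all spine cuts.

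Call $\mathsf U(i,0)$ the *probe* of $u_i$, and $\mathsf V(i,0)$ the probe of $v_i$. The probe of $y$ goes left at the cut in $y$, and right at every spine cut in another feature.

Suppose that the final checker contains a new cut. Then its root is new, since the original root sends $o$ directly to a leaf. The probe of the root's new feature reaches the root and is sent to that leaf, which causes an error. Hence all new cuts lie on the spine, and all checkers are unchanged.

Each probe must be passed by the checker it enters. So the cut in $u_i$ replaces some $(i,a_i,u)$, and the cut in $v_i$ replaces some $(i,b_i,v)$. Their checkers do not pass $\mathsf U(i,a_i)$ and $\mathsf V(i,p+1-b_i)$, respectively. The two thresholds are therefore less than $a_i$ and less than $p+1-b_i$.

The test $\mathsf W(i)$ enters the checker of the earlier of these two cuts. That must be the cut in $u_i$, so $a_i\le b_i$. It follows that an example with $u_i=a_i$ and $v_i=p+1-a_i$ goes right at both cuts.

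If two of the vertices $(i,a_i)$ were adjacent, their edge example would traverse the whole spine and end in the leaf of $o$. Hence these vertices form an independent set. ∎

## 6 Outlook

For any fixed number of features, the tradeoff between the size and the error rate of decision trees can be approximated to any constant accuracy in near-linear time. The result is asymptotic. The polylogarithmic factor is far too large for a direct implementation, and we have run no experiments. Can its exponent be reduced from $O(d^2)$ to $O(d)$? It would also be interesting to see whether reordering cuts with little overlap speeds up exact solvers.

Our guarantee is additive, which Corollary 5.2 shows to be necessary when the size bound is strict. We leave open what happens when the size is relaxed instead. Can a smallest error-free tree be approximated within a factor of $1+\varepsilon$ in $f(d,\varepsilon)n^{O(1)}$ time?

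Lemma 3.4 changes the shape of the tree and may increase its depth. So our proof does not cover an additional depth bound, or local search in which the output must keep the shape of the input tree. Ensembles of a fixed number of trees are another natural target.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5), 1998.

[2] J. L. Bentley. Decomposable searching problems. *Inf. Process. Lett.*, 8(5), 1979.

[3] G. Blanchard, C. Schäfer, Y. Rozenholc, and K.-R. Müller. Optimal dyadic decision trees. *Machine Learning*, 66, 2007.

[4] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[5] C. E. Brita, J. G. M. van der Linden, and E. Demirović. Optimal classification trees for continuous feature data using dynamic programming with branch-and-bound. arXiv:2501.07903, 2025.

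[6] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[7] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] I. Diakonikolas, J. Li, and L. Schmidt. Fast and sample near-optimal algorithms for learning multidimensional histograms. In *COLT*, 2018. arXiv:1802.08513.

[9] D. L. Donoho. CART and best-ortho-basis: A connection. *Ann. Statist.*, 25(5), 1997.

[10] E. Eiben, S. Ordyniak, G. Paesani, and S. Szeider. Learning small decision trees with large domain. In *IJCAI*, 2023.

[11] H. Gahlawat and M. Zehavi. Learning small decision trees with few outliers: A parameterized perspective. In *AAAI*, 2024.

[12] J. Harviainen, F. Sommer, and M. Sorge. Improving decision trees through the lens of parameterized local search. arXiv:2510.12726, 2025.

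[13] J. Harviainen, F. Sommer, M. Sorge, and S. Szeider. Optimal decision tree pruning revisited: Algorithms and complexity. In *ICML*, 2025. arXiv:2503.03576.

[14] I. Jubran, E. E. Sanches Shayda, I. Newman, and D. Feldman. Coresets for decision trees of signals. In *NeurIPS*, 2021. arXiv:2110.03195.

[15] S. G. Kobourov, M. Löffler, F. Montecchiani, M. Pilipczuk, I. Rutter, R. Seidel, M. Sorge, and J. Wulms. The influence of dimensions on the complexity of computing decision trees. *Artif. Intell.*, 343:104322, 2025.

[16] C. Koch, C. Strassle, and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. In *FOCS*, 2023. arXiv:2307.04093.

[17] D. Marx and I. Schlotter. Stable assignment with couples: Parameterized complexity and local search. *Discrete Optim.*, 8(1), 2011.

[18] R. Mazumder, X. Meng, and H. Wang. Quant-BnB: A scalable branch-and-bound method for optimal decision trees with continuous features. In *ICML*, 2022.

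[19] S. Muthukrishnan, V. Poosala, and T. Suel. On rectangular partitionings in two dimensions: Algorithms, complexity, and applications. In *ICDT*, 1999.

[20] OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, October 2026.

[21] S. Ordyniak and S. Szeider. Parameterized complexity of small decision tree learning. In *AAAI*, 2021.

[22] J. R. Quinlan. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

[23] R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3), 1987.

[24] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26(3), 1983.
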